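# $m$ Input Coordinates Control All $m$ Outputs of a Random Deep Network, But Bit Flips Cost More

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural networks can be fooled by changing very few input coordinates. For networks with random weights, existence proofs for adversarial examples have concentrated on dense perturbations of one output. We study sparse perturbations of a Gaussian network of any fixed depth, with $n$ inputs and $m$ outputs. Suppose that $m$ is small compared with $n$ and with the hidden widths. We prove that, with high probability, every target within distance $O(\sqrt m)$ of the current output is reached *exactly* by changing at most $m$ coordinates, with a perturbation of vanishing relative Euclidean norm. The number $m$ is optimal. This proves, for random networks, a prediction of Shamir, Safran, Ronen and Dunkelman. For binary inputs, we show that the network maps a Hamming ball approximately onto a Euclidean ball, and we find its radius. In particular, the lower bound $\sqrt{n/(2\pi\ln n)}$ of De Palma, Kiani and Lloyd on the average Hamming distance to the decision boundary is asymptotically attained by infinitely wide ReLU networks without biases.

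## 1 Introduction

Small changes to an input can alter the prediction of a neural network [1, 2], and these changes can often be confined to a few pixels [3, 4]. Networks with random weights are a standard model in which to explain such behavior. Daniely and Schacham [5] proved that random ReLU networks with rapidly decreasing widths have small Euclidean adversarial perturbations. Later work treated two-layer networks [6], multi-layer ReLU networks [7], and general activations with unrestricted widths [8].

These works move a scalar output along its gradient, which changes every input coordinate. They leave two questions about *sparse* perturbations unanswered.

The first concerns real inputs. Shamir, Safran, Ronen and Dunkelman [9] argued that about $m$ coordinates should suffice for a targeted attack on a network with $m$ outputs. Their procedure tries to steer the whole output vector to a prescribed value. It has no guarantee of success and no bound on the size of the changes. For a generic linear map, the claim follows by inverting an $m\times m$ submatrix. For a network, such a submatrix of the Jacobian is badly conditioned, and the resulting perturbation leaves the region where the Jacobian is informative.

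The second concerns binary inputs. De Palma, Kiani and Lloyd [10] showed that, for infinitely wide random ReLU networks, the nearest differently classified string is on average at Hamming distance at least $\sqrt{n/(2\pi\ln n)}$. Their argument computes the expected number of such strings, which does not prove that one exists at that distance. Their experiments suggest that the scale is right. Their later work [11] gives $\ell_p$ lower bounds up to logarithmic factors, again at infinite width. We know of no matching upper bound for the Hamming distance.

This paper answers both questions for random networks of fixed depth. We show that $m$ coordinates suffice to hit every target at distance $O(\sqrt m)$. The perturbation has the optimal order of $\ell_2$-norm among $m$-sparse perturbations, and the optimal leading constant in $\ell_1$-norm among small perturbations. For binary inputs, we find the exact asymptotic number of flips for untargeted and targeted attacks. No relation among the hidden widths is needed.

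The proof also shows why exact control is possible. We choose coordinates by looking only at the output direction in which we wish to move. The other $m-1$ directions of the last layer are independent of that choice. The nonlinear error in those directions is therefore small enough for the chosen coordinates to cancel it.

Our results do not cover trained networks or growing depth. As in [9], the $m$ modified coordinates are not restricted to a bounded pixel range. The binary case quantifies the price of such a restriction.

## 2 Problem setting

Fix $L\ge1$. Let $n_0=n$ and $n_{L+1}=m$, let $n_1,\dots,n_L$ be the hidden widths, and put $N=\min_{1\le l\le L}n_l$. The network $f:\mathbb R^n\to\mathbb R^m$ is

$$
a_0(x)=\frac{x}{\sqrt n},\qquad z_l=W_la_{l-1}+b_l,\qquad a_l=\frac{\sigma_l(z_l)}{\sqrt{n_l}},\qquad f=z_{L+1}.
$$

The entries of $W_l$ are $\mathcal N(0,1)$, those of $b_l$ are $\mathcal N(0,\beta_l^2)$ with fixed $\beta_l\ge0$, and all are independent. Each $\sigma_l$ is a fixed nonconstant Lipschitz function. We assume that finitely many breakpoints divide $\mathbb R$ into intervals on which $\sigma_l'$ is Lipschitz, and we set $\sigma_l'=0$ at the breakpoints. This includes ReLU, leaky ReLU, tanh and GELU.

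With $g\sim\mathcal N(0,1)$, define

$$
q_1=1+\beta_1^2,\qquad q_{l+1}=\mathbb E\,\sigma_l(\sqrt{q_l}\,g)^2+\beta_{l+1}^2,\qquad q=q_{L+1},\qquad \chi=\prod_{l=1}^L\mathbb E\,\sigma_l'(\sqrt{q_l}\,g)^2 .
$$

Both $q$ and $\chi$ are positive. For ReLU without biases, $q=\chi$.

Throughout, $n\to\infty$, the input $x$ is deterministic, and

$$
m=o(n),\qquad m=o(N),\qquad \|x\|=\sqrt n,\qquad \|x\|_\infty=O(1).\tag{1}
$$

The number $m$ may be fixed or growing. By the law of large numbers, $\|a_l(x)\|^2\to q_{l+1}-\beta_{l+1}^2>0$ in probability. Given the hidden layers, the outputs $f_j(x)$ are i.i.d. centered Gaussians whose variance tends to $q$.

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_0$ for the number of nonzero entries. "With high probability" means with probability tending to one. Constants $C,c$ may depend on the fixed parameters. For a bounded set $A$ and a standard Gaussian vector $g$, let

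$$
\operatorname{rad}(A)=\sup_{a\in A}\|a\|,\qquad w(A)=\mathbb E_g\sup_{a\in A}|\langle g,a\rangle|,\qquad w_+(A)=\mathbb E_g\sup_{a\in A}\langle g,a\rangle .
$$

## 3 Main results

The first result allows the attack to be confined to a prescribed set of coordinates.

**Theorem 1 (Exact control with $m$ coordinates).** *Fix $\Lambda\ge1$. Let $I$ be a deterministic set of $p$ input coordinates, where $p/m\to\infty$ and $N\ge m\ln^2(p/m)$. With high probability, for every $y$ with $\|y-f(x)\|\le\Lambda\sqrt m$ there is a $\delta$ supported in $I$ such that*

$$
f(x+\delta)=y,\qquad \|\delta\|_0\le m,\qquad \frac{\|\delta\|}{\|x\|}\le\frac{C}{\sqrt{\ln(p/m)}},
$$

$$
\|\delta\|_1\le\big(\|y-f(x)\|+o(\sqrt m)\big)\sqrt{\frac{n}{2\chi\ln(p/m)}} .
$$

*The constant $C$ depends only on $\Lambda$ and $\chi$, and the $o(\sqrt m)$ term is uniform in $y$.*

Under (1), the choice $p=\min\{n,\lfloor m\exp\sqrt{N/m}\rfloor\}$ is always allowed. Also, $\|f(x')-f(x)\|=O_P(\sqrt m)$ for any deterministic $x'$ of norm $O(\sqrt n)$. Hence, with high probability, changing $m$ coordinates of $x$ makes its output identical to that of $x'$.

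**Proposition 2 (Lower bounds).** *In the setting of Theorem 1, let $\rho_n\to0$ be deterministic.*

*(a) For every realization of $f$, the set $\{f(x+\delta):\|\delta\|_0<m\}$ has Lebesgue measure zero.*

*(b) Uniformly over $m$-sparse $\delta$ supported in $I$ with $\|\delta\|/\|x\|\le\rho_n/\sqrt{\ln(p/m)}$, we have $\|f(x+\delta)-f(x)\|=o_P(\sqrt m)$.*

*(c) With high probability, every $\delta$ supported in $I$ with $\|\delta\|/\|x\|\le\rho_n$ and $\|f(x+\delta)-f(x)\|\le\Lambda\sqrt m$ satisfies*

$$
\|\delta\|_1\ge\big(\|f(x+\delta)-f(x)\|-o(\sqrt m)\big)\sqrt{\frac{n}{2\chi\ln(p/m)}} .
$$

We next consider binary inputs. Let $d_H$ denote Hamming distance, and put

$$
r_k=2k\sqrt{\frac{2\chi\ln(n/k)}{n}} .
$$

**Theorem 3 (Image of a Hamming ball).** *Let $x\in\{\pm1\}^n$. Suppose that $k\to\infty$, $k=o(n)$, $m=o(k\ln(n/k))$ and $r_k^2=o(N)$. Then the Hausdorff distance between*

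$$
\{f(x')-f(x):x'\in\{\pm1\}^n,\ d_H(x,x')\le k\}\quad\text{and}\quad\{v\in\mathbb R^m:\|v\|\le r_k\}
$$

*is $o_P(r_k)$.*

For $m=1$, let $d^*$ be the least number of flips that changes the sign of $f(x)$. For $m>1$, let $d_j^*$ be the least number that makes output $j$ the unique largest output. Set these numbers to $n$ if no such string exists.

**Corollary 4 (Hamming distance to another class).** *Let $x\in\{\pm1\}^n$.*

*(a) If $m=1$, then*

$$
d^*=\big(|f(x)|+o_P(1)\big)\sqrt{\frac{n}{4\chi\ln n}} .
$$

*(b) For the Gaussian process that is the infinite-width limit of a ReLU network, (a) also holds, and*

$$
\mathbb E\,d^*=(1+o(1))\sqrt{\frac{q\,n}{2\pi\chi\ln n}} .
$$

*(c) If $m\to\infty$ and $m\le\sqrt n$, then uniformly in $j$,*

$$
d_j^*=\Big(\max_if_i(x)-f_j(x)+o_P(\sqrt{\ln m})\Big)\sqrt{\frac{n}{4\chi\ln n}} .
$$

These results have four consequences.

**(i) The bound of [10] has the right constant.** Without biases, Corollary 4(b) gives $\mathbb E d^*\sim\sqrt{n/(2\pi\ln n)}$. Part (a) gives the same limiting law at finite width, however slowly the widths grow.

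**(ii) Bit flips cost much more than unrestricted changes.** Moving all outputs by a vector of length $\Theta(\sqrt m)$ takes $m$ real coordinates. By Theorem 3, doing so even approximately takes order $\sqrt{nm/\ln(n/m)}$ flips.

**(iii) Choosing the target class is cheap.** For a prescribed class $j$, the gap in Corollary 4(c) is $(1+o_P(1))\sqrt{2q\ln m}$. The number of flips thus grows only like $\sqrt{\ln m}$ in the number of classes.

**(iv) One gradient gives an asymptotically optimal bit-flip attack.** To move in output direction $u$, it suffices to flip the $k$ bits that are best for the linear approximation of $\langle u,f\rangle$. This follows from Proposition 6 below, which also gives sharp constants for norm-bounded attacks.

**Corollary 5 (Other norms).** *Let $m=1$, and let $U$ be the unit ball of a norm on $\mathbb R^n$ with $w(U)/\operatorname{rad}(U)\to\infty$. In this norm, the distance from $x$ to the set where $f$ has the opposite sign is*

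$$
\big(|f(x)|+o_P(1)\big)\frac{\sqrt n}{\sqrt\chi\,w(U)} .
$$

*For $\ell_1$, $\ell_2$ and $\ell_\infty$, the last factor is asymptotic to $\sqrt{n/(2\chi\ln n)}$, $1/\sqrt\chi$ and $\sqrt{\pi/(2\chi n)}$, respectively.*

## 4 Main ideas of the proof

Write a perturbation as $\delta=\sqrt n\,h$, and define

$$
F(h)=f(x+\sqrt n\,h)-f(x),\qquad \Delta_l(h)=a_l(x+\sqrt n\,h)-a_l(x).
$$

Let $D_l=\operatorname{diag}(\sigma_l'(z_l(x)))$, let $A_0$ be the identity, and let $A_l=D_lW_lA_{l-1}/\sqrt{n_l}$. The Jacobian is $J=W_{L+1}A_L$. With $R_l(h)=\Delta_l(h)-A_lh$, we have

$$
F(h)-Jh=W_{L+1}R_L(h).\tag{2}
$$

Local linearity is also the mechanism in [2, 5–8]. We need it uniformly over a set of perturbations, with an error that is small relative to the Gaussian width of that set.

**Proposition 6 (Uniform linearization).** *Let $K\subset\mathbb R^n$ be deterministic, with $\operatorname{rad}(K)\le\rho$ and $w(K)\le\omega$. Suppose that $\varepsilon:=\rho+\omega/\sqrt N\to0$. Then*

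$$
\operatorname{rad}(R_L(K))=O_P\big(\varepsilon^{7/6}+\omega/\sqrt N\big),\qquad \sup_{h\in K}\|F(h)-Jh\|=o_P(\omega+\rho\sqrt m).
$$

The proof is in Appendix B. Next, we describe $J$ by conditioning on the forward pass, a technique used in [8].

**Proposition 7 (The Jacobian).** *On an enlarged probability space, $J=\tilde J+\theta x^T/\sqrt n$, where $\|\theta\|=O_P(\sqrt m)$ and the following hold.*

*(a) Given a random matrix $\Sigma$, the columns $\tilde J_i$ are i.i.d. $\mathcal N(0,\Sigma)$. Moreover, $\|\Sigma-\hat\chi\,\mathrm{Id}\|=O_P(\sqrt{m/N})$ for a scalar $\hat\chi=\chi+o_P(1)$.*

*(b) We have $\tilde J=W_{L+1}M$, where $M$ and the hidden layers are jointly independent of $W_{L+1}$.*

**Corollary 8.** *Under the assumptions of Proposition 6,*

$$
\sup_{\|u\|=1}\Big|\sup_{h\in K}\langle u,F(h)\rangle-\sqrt\chi\,w_+(K)\Big|=o_P(\omega)+O_P(\rho\sqrt m).
$$

Both are proved in Appendix C. Corollary 8 is a Dvoretzky–Milman theorem for the nonlinear map $F$. It yields the lower bounds and the results on bit flips.

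Theorem 1 needs more, because it asks for equality with no spare coordinate. Put

$$
\tau=\sqrt{2\ln(p/m)}\to\infty,\qquad \Pi_u=\mathrm{Id}-uu^T .
$$

The width assumption gives $\sqrt{m/N}\le2\tau^{-2}$. Let $\mathcal U$ be a deterministic $\tau^{-2}$-net of the unit sphere in $\mathbb R^m$, with $|\mathcal U|\le(3\tau^2)^m$. Fix $\eta\in(0,1/2)$ and let $Q=C_0m\lceil\tau\rceil$, where $C_0$ is the absolute constant of Lemma 12. For $u\in\mathcal U$, let $I_u$ consist of the first $Q$ indices $i\in I$ such that

$$
(1-\eta)\sqrt\chi\,\tau\le\langle u,\tilde J_i\rangle\le\sqrt\chi\,\tau ,\tag{3}
$$

or of all such indices if there are fewer.

The columns in $I_u$ are unusually well aligned with $u$, while their transverse parts remain random and can be cancelled by a convex combination. Ju, Lin and Liu [12] used this device, together with Wendel's theorem [13], to bound the $\ell_1$-cost of fitting noise by basis pursuit. For a fixed target in that linear problem, the sharp $\ell_2$ rate is due to [14]. We need a continuous approximate inverse for all directions at once.

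**Proposition 9 (A continuous sparse inverse).** *With high probability, for every $u\in\mathcal U$ we have $|I_u|=Q$, and there is a continuous map $S_u$ from $\mathbb R^m$ to the $m$-sparse vectors supported in $I_u$ such that, for all $y$,*

$$
\|S_u(y)\|_1\le\frac{|\langle u,y\rangle|}{(1-\eta)\sqrt\chi\,\tau}+C\|\Pi_uy\|,\qquad
\|S_u(y)\|\le\frac{C}{\sqrt m}\Big(\frac{|\langle u,y\rangle|}{\tau}+\|\Pi_uy\|\Big),
$$

$$
\|\tilde JS_u(y)-y\|\le\tau^{-3/2}|\langle u,y\rangle| .
$$

*Here $C$ depends only on $\chi$.*

With a budget $\|h\|=O(1/\tau)$, this map produces displacements of order $\sqrt m$ along $u$, but only of order $\sqrt m/\tau$ across $u$. The error $o_P(\sqrt m)$ from Proposition 6 is thus too large in the transverse directions. We improve it using the fact that $I_u$ does not depend on $\Pi_uW_{L+1}$.

**Proposition 10 (Transverse error).** *Fix $C_2>0$. Let $K$ be the set of $m$-sparse $h$ supported in $I$ with $\|h\|\le C_2/\tau$. Then*

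$$
\sup_{h\in K}\|F(h)-Jh\|=o_P(\sqrt m),\qquad
\max_{\substack{u\in\mathcal U\\ |I_u|=Q}}\ \sup_{\substack{h\in K\\ \operatorname{supp}h\subset I_u}}\|\Pi_u(F(h)-Jh)\|=o_P\Big(\frac{\sqrt m}{\tau}\Big).
$$

These two propositions are proved in Appendices D and E. Theorem 1 then follows from Brouwer's fixed point theorem on a thin cylinder around the target (Appendix F).

## 5 Conclusions and future work

We determined the cost of sparse attacks on random networks of fixed depth. For real inputs, $m$ coordinates give exact control of $m$ outputs, and fewer do not. For binary inputs, $k$ flips reach approximately a ball of radius $r_k$.

Three questions remain. First, Theorem 1 is an existence result, and we have not shown that its perturbation can be found in polynomial time. Second, our estimates do not cover $m$ proportional to $n$ or $N$. Third, the proof uses independence between layers, so trained networks require a different argument.

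## Broader Impact

This work gives a baseline for evaluating robustness to sparse attacks. It concerns untrained networks and gives no guarantee, positive or negative, for a deployed model.

## A Standard tools

Here $W$ is a $\nu\times d$ standard Gaussian matrix with rows $W^{(i)}$, and $A\subset\mathbb R^d$ is bounded and deterministic.

**(T1) Chevet-type bound.** If $\Phi$ is convex and 1-Lipschitz and $\operatorname{rad}(A)\le\rho$, then

$$
\mathbb E\sup_{a\in A}\Phi(Wa)\le\mathbb E\,\Phi(\sqrt2\rho g)+\sqrt2\,w(A).
$$

To see this, write $\Phi(t)=\sup_{\|y\|\le1}(\langle y,t\rangle-\Phi^*(y))$ and use $\|ya^T-y'a'^T\|_F^2\le2\rho^2\|y-y'\|^2+2\|a-a'\|^2$. The Sudakov–Fernique inequality for processes with equal means [15, Theorem 2.2.3] gives the claim. We will often use

$$
\mathbb E\operatorname{rad}(WA)\le\sqrt2\big(\sqrt\nu\operatorname{rad}(A)+w(A)\big),\qquad \mathbb E\,w(WA)\le\sqrt\nu\,w(A).\tag{4}
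$$

The second bound holds because, given $g$, the vector $W^Tg$ is $\mathcal N(0,\|g\|^2\mathrm{Id})$.

**(T2) Contraction** [16, Theorem 4.12]. Let $\phi_i$ be $c_i$-Lipschitz with $\phi_i(0)=0$, and let $X_i$ be independent and symmetric. For bounded $T$,

$$
\mathbb E\sup_{t\in T}\Big|\sum_iX_i\phi_i(t_i)\Big|\le2\,\mathbb E\sup_{t\in T}\Big|\sum_iX_ic_it_i\Big| .
$$

This form follows from the case of random signs by conditioning on the $|X_i|$.

**(T3) Sums of squares.** If $\phi$ is 1-Lipschitz with $\phi(0)=0$, then

$$
\mathbb E\sup_{a\in A}\Big|\sum_{i\le\nu}\big(\phi(\langle W^{(i)},a\rangle)^2-\mathbb E\,\phi(\langle W^{(i)},a\rangle)^2\big)\Big|\le C\big(\sqrt\nu\operatorname{rad}(A)\,w(A)+w(A)^2\big).
$$

This is [17, Theorem 5.5] combined with the majorizing measure theorem, since the increments of $\phi(\langle W^{(i)},a\rangle)$ have sub-Gaussian norm at most $C\|a-a'\|$.

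**(T4) Two-sided Chevet inequality** [18, Theorem 11.2.4].

$$
\mathbb E\sup_{\|u\|=1}\Big|\sup_{a\in A}\langle u,Wa\rangle-w_+(A)\Big|\le C\sqrt\nu\operatorname{rad}(A).
$$

**(T5) Unions.** If $A=\bigcup_{j\le k}A^{(j)}$, Gaussian concentration gives $w(A)\le\max_jw(A^{(j)})+\operatorname{rad}(A)\sqrt{2\ln k}$.

**(T6) Gordon's inequality** [19]. If $A$ lies in the unit sphere and $g\in\mathbb R^\nu$, then $\inf_{a\in A}\|Wa\|\ge\mathbb E\|g\|-w(A)-t$ with probability at least $1-e^{-t^2/2}$.

## B Proof of Proposition 6 (uniform linearization)

We begin with one layer. The symbol $\circ$ denotes the coordinatewise product.

**Lemma 11.** *Let $\sigma$ be one of the activations, and let $z=Wa_*+b\in\mathbb R^\nu$. Here $a_*$ is deterministic with $\|a_*\|\ge c_0>0$, and $b$ is an independent Gaussian bias. Define*

$$
\xi(t)=\sigma(z+t)-\sigma(z)-\sigma'(z)\circ t,\qquad T=\{\xi(Wa)/\sqrt\nu:a\in A\}.
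$$

*Suppose that $\operatorname{rad}(A)\le\rho$, $w(A)\le\omega$ and $\varepsilon=\rho+\omega/\sqrt\nu\in(0,1]$. Then*

$$
\mathbb E\operatorname{rad}(T)\le C\big(\varepsilon^{1/6}\rho+\omega/\sqrt\nu\big),\qquad \mathbb E\,w(T)\le C\varepsilon^{1/6}\omega .
$$

*Proof.* Put $\gamma=\varepsilon^{2/3}$ and $\kappa_i=\sup_{|t|\le\gamma}|\sigma'(z_i+t)-\sigma'(z_i)|$. We always have $\kappa_i\le C$. We have $\kappa_i\le C\gamma$ unless $z_i$ is within $\gamma$ of a breakpoint, which has probability at most $C\gamma$. Hence

$$
\mathbb E\kappa_i^4\le C\gamma,\qquad |\xi_i'(t)|\le\kappa_i+C\,\mathbf 1\{|t|>\gamma\}\quad\text{for almost every }t.\tag{5}
$$

Let $\hat a=a_*/\|a_*\|$, $\zeta=W\hat a$ and $W^\perp=W-\zeta\hat a^T$. The matrix $W^\perp$ is independent of $(\zeta,b)$, and therefore of $\kappa$. Projecting $A$ onto $\hat a^\perp$ increases neither its radius nor its width.

*Step 1: the radius.* By (5),

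$$
\|\xi(Wa)\|\le\|\kappa\circ W^\perp a\|+\rho\|\kappa\circ\zeta\|+C\operatorname{dist}(Wa,[-\gamma,\gamma]^\nu).
$$

Apply (T1) to the first term conditionally on $(\zeta,b)$, and Cauchy–Schwarz to the second. Their expected suprema sum to at most $C(\rho\sqrt\nu\,\gamma^{1/4}+\omega)$. For the third term, (T1) and $(|t|-\gamma)_+\le t^2/\gamma$ give $C(\sqrt\nu\,\rho^2/\gamma+\omega)$. Since $\gamma^{1/4}=\varepsilon^{1/6}$ and $\rho/\gamma\le\varepsilon^{1/3}$, the first claim follows.

*Step 2: the width.* Let $g$ be the Gaussian vector in the definition of $w(T)$, and set

$$
\bar\kappa_i=\kappa_i+2\operatorname{Lip}(\sigma)\,\mathbf 1\{|g_i|>\gamma^{-1/4}\}.
$$

Then $\mathbb E\bar\kappa_i^4\le C\gamma$. Split $\xi_i=\phi_i+\psi_i$, where $\phi_i(0)=0$ and $\phi_i'$ is $\xi_i'$ clipped to $[-\bar\kappa_i,\bar\kappa_i]$. If $|g_i|>\gamma^{-1/4}$, then $\psi_i=0$. Otherwise, (5) gives $|\psi_i'(t)|\le C|t|/\gamma$. In both cases, $|g_i|\psi_i(t)$ is a $C\gamma^{-5/4}$-Lipschitz function of $t|t|$.

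Write $t_i(a)=\langle W^{(i)},a\rangle$. Condition on $W$, $b$ and the $|g_i|$, and apply (T2) to the signs of the $g_i$. For the first part, we obtain

$$
\begin{aligned}
\mathbb E\sup_a\Big|\sum_ig_i\phi_i(t_i(a))\Big|
&\le2\,\mathbb E\sup_a\Big|\sum_ig_i\bar\kappa_it_i(a)\Big|\\
&\le2\,\mathbb E\|g\circ\bar\kappa\|\,w(A)+2\operatorname{rad}(A)\,\mathbb E\Big|\sum_ig_i\bar\kappa_i\zeta_i\Big|
\le C\sqrt\nu\,\gamma^{1/4}\omega .
\end{aligned}
$$

The last step uses $\operatorname{rad}(A)\le Cw(A)$, Cauchy–Schwarz, and the independence and symmetry of the terms $g_i\bar\kappa_i\zeta_i$.

For the second part, random signs can be absorbed into the rows of $W$. Thus

$$
\mathbb E\sup_a\Big|\sum_ig_i\psi_i(t_i(a))\Big|\le C\gamma^{-5/4}\,\mathbb E\sup_a\Big|\sum_it_i(a)|t_i(a)|\Big|\le C\gamma^{-5/4}\sqrt\nu\,\varepsilon\omega .
$$

Here we wrote $t|t|=t_+^2-t_-^2$ and applied (T3) to both terms, whose means cancel. Since $\gamma^{-5/4}\varepsilon=\gamma^{1/4}=\varepsilon^{1/6}$, the second claim follows. ∎

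*Proof of Proposition 6.* We show by induction on $l$ that

$$
\begin{aligned}
\operatorname{rad}(\Delta_l(K))&=O_P(\varepsilon), & w(\Delta_l(K))&=O_P(\omega),\\
\operatorname{rad}(R_l(K))&=O_P(\varepsilon^{7/6}+\omega/\sqrt N), & w(R_l(K))&=O_P(\varepsilon^{1/6}\omega).
\end{aligned}
$$

These bounds hold at $l=0$, where $\Delta_0(h)=h$ and $R_0=0$. At each later step, we condition on the preceding layers and apply Markov's inequality.

The vector $\sqrt{n_l}\,\Delta_l(h)$ is obtained from $W_l\Delta_{l-1}(h)$ by coordinatewise Lipschitz maps that vanish at zero and do not depend on $h$. So (T2) and (4) give the first line. With $\xi$ as in Lemma 11 for layer $l$,

$$
R_l(h)=\frac{D_lW_lR_{l-1}(h)}{\sqrt{n_l}}+\frac{\xi(W_l\Delta_{l-1}(h))}{\sqrt{n_l}} .
$$

The first term satisfies the bounds in the second line by (T2), (4) and induction. The second satisfies them by Lemma 11, because $\|a_{l-1}(x)\|$ is bounded away from zero with high probability. This completes the induction.

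Finally, (2) and (4) give

$$
\sup_{h\in K}\|F(h)-Jh\|=O_P\big(\varepsilon^{1/6}\omega+\sqrt m\,\varepsilon^{7/6}+\omega\sqrt{m/N}\big).
$$

This is $o_P(\omega+\rho\sqrt m)$, since $\sqrt m\,\varepsilon=\rho\sqrt m+\omega\sqrt{m/N}$ and $m=o(N)$. ∎

## C Proofs of Proposition 7 and Corollary 8 (the Jacobian)

Define $B_{L+1}=\mathrm{Id}$ and $B_l=B_{l+1}W_{l+1}D_l/\sqrt{n_l}$, so that $J=B_1W_1$. Let $\hat a_l=a_l(x)/\|a_l(x)\|$, taking a fixed unit vector if $a_l(x)=0$. Put $\zeta_l=W_l\hat a_{l-1}$, draw fresh standard Gaussian vectors $\zeta_l'$, and set

$$
\tilde W_l=W_l+(\zeta_l'-\zeta_l)\hat a_{l-1}^T,\qquad\theta_l=B_l(\zeta_l-\zeta_l').
$$

Given the preceding layers, $\tilde W_l$ is standard Gaussian and independent of $\zeta_l$, $b_l$ and all later weights and biases. Since $B_l$ depends on $W_l$ only through $\zeta_l$, the matrix $\tilde W_l$ is independent of $B_l$ and the preceding layers jointly.

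If a vector $v$ does not depend on the layers above $j$, integrating over $W_{j+1}$ gives

$$
\mathbb E\,\|W_{j+1}D_jv/\sqrt{n_j}\|^2\le C\,(n_{j+1}/n_j)\,\mathbb E\|v\|^2 .
$$

Starting from $\mathbb E\|\zeta_l-\zeta_l'\|^2=2n_l$, we obtain $\mathbb E\|\theta_l\|^2\le Cm$.

Let $\Sigma_l=B_lB_l^T$ and $\chi_l=\operatorname{tr}(D_l^2)/n_l$. We have

$$
B_l=\frac{B_{l+1}\tilde W_{l+1}D_l}{\sqrt{n_l}}+\frac{\theta_{l+1}\hat a_l^TD_l}{\sqrt{n_l}} .
$$

The second term has norm $O_P(\sqrt{m/N})$. Given $(B_{l+1},D_l)$, the matrix $B_{l+1}\tilde W_{l+1}$ has the law of $\Sigma_{l+1}^{1/2}G$, where $G$ is standard Gaussian. Bernstein's inequality and a $1/4$-net of the unit sphere in $\mathbb R^m$ give

$$
\|GD_l^2G^T/n_l-\chi_l\,\mathrm{Id}\|=O_P(\sqrt{m/N}).
$$

By downward induction, $\|\Sigma_1-\hat\chi\,\mathrm{Id}\|=O_P(\sqrt{m/N})$ with $\hat\chi=\prod_l\chi_l$. The law of large numbers gives $\hat\chi\to\chi$ in probability.

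Take $\tilde J=B_1\tilde W_1$, $\Sigma=\Sigma_1$ and $\theta=\theta_1$. This proves the decomposition and part (a). All factors of $\tilde J$ other than $W_{L+1}$ are functions of the hidden layers and $\zeta_1'$, which proves (b). ∎

For Corollary 8, write $\tilde J=\Sigma^{1/2}G$ with $G$ standard Gaussian. By (4),

$$
\sup_{h\in K}\|Jh-\sqrt\chi\,Gh\|\le\|\Sigma^{1/2}-\sqrt\chi\,\mathrm{Id}\|\operatorname{rad}(GK)+\|\theta\|\rho=o_P(\omega)+O_P(\rho\sqrt m).
$$

Combine this with Proposition 6 and (T4). ∎

## D Proof of Proposition 9 (a continuous sparse inverse)

The next lemma combines a quantitative form of Wendel's theorem with a standard Kashin-type inequality.

**Lemma 12.** *There are absolute constants $C_0\in\mathbb N$ and $C_1$ with the following property. Let $H$ be an $(m-1)\times C_0m$ standard Gaussian matrix. With probability at least $1-e^{-m/64}$:*

*(G1) the convex hull of the columns of $H$ contains the unit ball of $\mathbb R^{m-1}$;*

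*(G2) $\|\lambda\|\le C_1(\|H\lambda\|+\|\lambda\|_1)/\sqrt m$ for all $\lambda$.*

*Proof.* Both statements are trivial for $m=1$, so let $m\ge2$.

Every halfspace $\{y:\langle v,y\rangle\ge1\}$ with $\|v\|=1$ has Gaussian measure at least $0.15$, and this class has VC dimension at most $m$. By the $\epsilon$-net theorem [20], a sample of size $C_0m$ meets all these halfspaces with probability at least $1-e^{-m}$, if $C_0$ is large enough. Separation then gives (G1).

For $m<64$, (G2) holds with $C_1=8$. For $m\ge64$, let $A=\{\lambda:\|\lambda\|=1,\ \|\lambda\|_1\le c_1\sqrt m\}$. Hölder's inequality gives $|\langle g,\lambda\rangle|\le\|g\|_4\|\lambda\|_1^{1/2}\|\lambda\|^{1/2}$. Hence $w(A)\le(3C_0)^{1/4}\sqrt{c_1m}\le\sqrt m/4$ for small $c_1$. By (T6), $\inf_A\|H\lambda\|\ge\sqrt m/4$ with probability at least $1-e^{-m/32}$. This gives (G2) with $C_1=\max\{8,1/c_1\}$. Finally, $e^{-m}+e^{-m/32}\le e^{-m/64}$ for $m\ge64$. ∎

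*Proof of Proposition 9.* Condition on $\Sigma$. By Proposition 7, we may assume that $\|\Sigma-\chi\,\mathrm{Id}\|$ is at most a deterministic $o(1)$, and that $\Sigma$ is within $\tau^{-7/4}$ of a scalar matrix. For each unit $u$, the vector $u'=\Sigma u/\langle u,\Sigma u\rangle$ then satisfies, for large $n$,

$$
u'-u\perp u,\qquad\|u'-u\|\le\tau^{-3/2}.\tag{6}
$$

*Step 1: there are enough aligned columns.* Fix $u\in\mathcal U$ and put $\alpha_i=\langle u,\tilde J_i\rangle$. Each $i\in I$ satisfies (3) independently, with probability

$$
\exp\big(-(1+o(1))(1-\eta)^2\tau^2/2\big)\ge(m/p)^{1-\eta}.
$$

The expected count is at least $me^{\eta\tau^2/2}\ge2Q$. By the Chernoff bound, $|I_u|<Q$ has probability at most $\exp(-me^{\eta\tau^2/2}/8)=o(1/|\mathcal U|)$.

*Step 2: one block is good.* Gaussian regression gives

$$
\tilde J_i=\alpha_iu'+\Gamma H_i,
$$

where the $H_i\in\mathbb R^{m-1}$ are i.i.d. standard Gaussian and independent of $\alpha$. The linear bijection $\Gamma:\mathbb R^{m-1}\to u^\perp$ depends only on $\Sigma$ and $u$. Its squared singular values are the eigenvalues of a Schur complement of $\Sigma$, so they lie in $[\chi/2,2\chi]$.

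Divide $I_u$ into $\lceil\tau\rceil$ consecutive blocks of size $C_0m$. Given $\alpha$, the probability that no block satisfies (G1) and (G2) is at most $e^{-m\tau/64}=o(1/|\mathcal U|)$. Thus, with high probability, every $u\in\mathcal U$ has a good block. Fix one. Let $H$ collect its vectors $H_i$, and let $V$ have columns $V_i=\alpha_iu+\Gamma H_i$ for $i$ in the block.

*Step 3: definition and continuity.* Define

$$
S_u(y)=\arg\min\{\|\lambda\|_1:V\lambda=y\},
$$

extended by zero outside the block. Each $V_i$ is the image of $\tilde J_i$ under the invertible map $y\mapsto y-\langle u,y\rangle(u'-u)$. Almost surely, therefore, any $m$ of the $V_i$ are linearly independent, and no $\mu$ satisfies $|\langle\mu,V_i\rangle|=1$ for $m+1$ indices.

Let $\mu$ be a dual optimum of this linear program. By complementary slackness, every minimizer is supported on $\{i:|\langle\mu,V_i\rangle|=1\}$. The minimizer is thus unique and $m$-sparse. The optimal value is a norm of $y$, so it is continuous. If $y_j\to y$, the sequence $S_u(y_j)$ is bounded and each of its limit points is a minimizer for $y$. Hence $S_u$ is continuous.

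*Step 4: the bounds.* By (G1), there is a probability vector $\lambda^0$ with $H\lambda^0=0$. There is also a $\lambda^1$ with $\Gamma H\lambda^1=\Pi_uy$ and $\|\lambda^1\|_1\le C\|\Pi_uy\|$. The vector

$$
\lambda=\lambda^1+\frac{\langle u,y\rangle-\langle\alpha,\lambda^1\rangle}{\langle\alpha,\lambda^0\rangle}\,\lambda^0
$$

satisfies $V\lambda=y$. By (3), its $\ell_1$-norm is at most $|\langle u,y\rangle|/((1-\eta)\sqrt\chi\,\tau)+3\|\lambda^1\|_1$. This proves the first bound. The second follows from the first, (G2) and $\Gamma HS_u(y)=\Pi_uy$. The third follows from (6) and the identity $\tilde JS_u(y)=y+\langle u,y\rangle(u'-u)$. ∎

## E Proof of Proposition 10 (transverse error)

Put $\rho=C_2/\tau$. The set $K$ is a union of $\binom pm$ balls of dimension $m$, so (T5) gives $w(K)=O(\sqrt m)$. Since $\sqrt{m/N}\le2\tau^{-2}$, Proposition 6 gives the first claim, and also

$$
\operatorname{rad}(R_L(K))=O_P(\tau^{-7/6}).\tag{7}
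$$

*Step 1: discretization.* For each $m$-element set $S\subset I$, choose a $\rho\tau^{-2}$-net of the ball $\{h\in K:\operatorname{supp}h\subset S\}$, with at most $(3\tau^2)^m$ points. A *cell* is specified by $S$ and one of its net points $h'$. It consists of the points $h$ in that ball with $\|h-h'\|\le\rho\tau^{-2}$. The logarithm of the number of cells is $O(m\tau^2)$.

Let $E_l$ be the set of all differences $\Delta_l(h)-\Delta_l(h')$, over all cells and all their points. We claim that

$$
\operatorname{rad}(E_l)=O_P(\tau^{-3}),\qquad w(E_l)=O_P(\sqrt m\,\tau^{-2}).\tag{8}
$$

For $l=0$, this follows from (T5). Assume it for $l-1$. The Lipschitz property and (4) give

$$
\operatorname{rad}(E_l)\le C\operatorname{rad}(W_lE_{l-1})/\sqrt{n_l}=O_P\big(\tau^{-3}+\tau^{-2}\sqrt{m/N}\big)=O_P(\tau^{-3}).
$$

Within one cell, $h'$ is fixed. Hence $\sqrt{n_l}\,(\Delta_l(h)-\Delta_l(h'))$ is obtained from $W_l(\Delta_{l-1}(h)-\Delta_{l-1}(h'))$ by fixed coordinatewise Lipschitz maps that vanish at zero. By (T2), the part of $E_l$ coming from any one cell has width at most $Cw(W_lE_{l-1})/\sqrt{n_l}$. This bound is the same for all cells, and it is $O_P(\sqrt m\,\tau^{-2})$ by (4). By (T5), taking the union adds $O_P(\tau^{-3}\sqrt m\,\tau)$. This proves (8).

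Apply (4) to $W_{L+1}E_L$, and apply Proposition 7 and (4) to $JE_0$. Uniformly over all cells and their points,

$$
\|F(h)-F(h')\|+\|J(h-h')\|=O_P(\sqrt m\,\tau^{-2}).\tag{9}
$$

*Step 2: independence at the net points.* Fix $u\in\mathcal U$. Condition on the hidden layers, the matrix $M$ of Proposition 7, and $u^TW_{L+1}$. These determine $I_u$ and the map $R_L$, while $\Pi_uW_{L+1}$ is independent of them. By (2) and Gaussian concentration, each net point $h'$ satisfies

$$
\|\Pi_u(F(h')-Jh')\|\le(\sqrt m+t)\,\|R_L(h')\|\tag{10}
$$

with conditional probability at least $1-e^{-t^2/2}$.

At most $\binom Qm(3\tau^2)^m\le(C\tau^3)^m$ cells have $S\subset I_u$. Take $t=4\sqrt{m\ln\tau}$, and take a union bound over these cells and then over $u$. The total failure probability is at most $(C\tau^5)^m\tau^{-8m}\to0$.

When $|I_u|=Q$, every $h\in K$ supported in $I_u$ lies in one of these cells. By (7), (9) and (10), its transverse error is uniformly

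$$
O_P\big(\sqrt{m\ln\tau}\,\tau^{-7/6}+\sqrt m\,\tau^{-2}\big)=o_P(\sqrt m/\tau).\qquad∎
$$

## F Proof of Theorem 1 (exact control)

Fix $\eta\in(0,1/2)$. All estimates below are uniform over target displacements $v$ with $\|v\|\le\Lambda\sqrt m$.

*Step 1: a cylinder.* Choose $u\in\mathcal U$ with $\|\Pi_uv\|\le\Lambda\sqrt m\,\tau^{-2}$, and let

$$
\mathcal C=\big\{y:\ |\langle u,y-v\rangle|\le\eta\sqrt m,\ \ \|\Pi_u(y-v)\|\le\eta\sqrt m/\tau\big\}.
$$

For large $n$, every $y\in\mathcal C$ has $\|\Pi_uy\|\le2\eta\sqrt m/\tau$. Proposition 9 gives

$$
\|S_u(y)\|_1\le\frac{\|v\|+C\eta\sqrt m}{\sqrt\chi\,\tau},\qquad\|S_u(y)\|\le\frac{C_2}{\tau},\tag{11}
$$

where $C$ and $C_2$ depend only on $\Lambda$ and $\chi$.

*Step 2: the error.* For $y\in\mathcal C$ and $h=S_u(y)$, write

$$
\mathcal E(y):=F(h)-y=\big(F(h)-Jh\big)+\theta\,\frac{\langle x,h\rangle}{\sqrt n}+\big(\tilde Jh-y\big).
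$$

Since $h$ is $m$-sparse, the second term has norm at most $\|\theta\|\,\|x\|_\infty\sqrt{m/n}\,C_2/\tau=o_P(\sqrt m/\tau)$. The third has norm $O(\sqrt m\,\tau^{-3/2})$. Proposition 10 bounds the first. Hence, with high probability, for all $v$ and all $y\in\mathcal C$,

$$
|\langle u,\mathcal E(y)\rangle|\le\eta\sqrt m,\qquad\|\Pi_u\mathcal E(y)\|\le\eta\sqrt m/\tau .
$$

*Step 3: a fixed point.* The continuous map $y\mapsto v-\mathcal E(y)$ sends the compact convex set $\mathcal C$ into itself. By Brouwer's theorem it has a fixed point $y_*$, and then $F(S_u(y_*))=v$. The perturbation $\delta=\sqrt n\,S_u(y_*)$ is $m$-sparse and supported in $I$, and (11) bounds its norms.

This holds with high probability for each fixed $\eta$. Letting $\eta\to0$ sufficiently slowly proves the theorem. ∎

## G Proof of Proposition 2 (lower bounds)

(a) The set is the image of finitely many $(m-1)$-dimensional affine subspaces under a Lipschitz map into $\mathbb R^m$.

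(b) In the variable $h$, the allowed set has radius $o(1/\tau)$. By (T5), it has width $o(\sqrt m)$. Apply Corollary 8.

(c) For fixed $t>0$, let $K_t$ consist of the $h$ supported in $I$ with $\|h\|\le\rho_n$ and $\|h\|_1\le t\sqrt m/(\sqrt\chi\,\tau)$. We have

$$
|\langle g,h\rangle|\le\tau\|h\|_1+\|h\|\Big(\sum_{i\in I}(|g_i|-\tau)_+^2\Big)^{1/2},\qquad\mathbb E(|g_i|-\tau)_+^2\le e^{-\tau^2/2}=\frac mp .
$$

Thus $w(K_t)\le(t/\sqrt\chi+\rho_n)\sqrt m$. Corollary 8 gives $\sup_{K_t}\|F\|\le(t+o_P(1))\sqrt m$. Apply this on a finite grid in $(0,\Lambda]$, and let the mesh tend to zero sufficiently slowly. ∎

## H Proofs of Theorem 3 and Corollaries 4 and 5 (distance to the boundary)

**Proof of Theorem 3.** Flipping at most $k$ bits corresponds to

$$
K_k=\Big\{-\frac2{\sqrt n}\sum_{i\in S}x_ie_i:\ |S|\le k\Big\},\qquad\operatorname{rad}(K_k)=2\sqrt{k/n}.
$$

Put $t=\sqrt{2\ln(n/k)}$. The expected largest sum of at most $k$ out of $n$ standard Gaussians is at most $kt+n\,\mathbb E(g-t)_+\le k(t+1)$. For each fixed $\eta>0$, at least $k$ of these Gaussians exceed $(1-\eta)t$ with high probability. Therefore

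$$
\sqrt\chi\,w_+(K_k)=(1+o(1))\,r_k .
$$

Also $w(K_k)\le2w_+(K_k)$, since $0\in K_k$. The assumptions give $\varepsilon\to0$ in Proposition 6 and $\sqrt m\operatorname{rad}(K_k)=o(r_k)$. By Corollary 8,

$$
\sup_{\|u\|=1}\Big|\max_{h\in K_k}\langle u,F(h)\rangle-r_k\Big|=o_P(r_k).
$$

In particular, $F(K_k)$ lies in the ball of radius $(1+o_P(1))r_k$. If $h_u$ attains the maximum in direction $u$, then uniformly in $u$,

$$
\|F(h_u)-r_ku\|^2=\|F(h_u)\|^2-2r_k\langle u,F(h_u)\rangle+r_k^2=o_P(r_k^2).
$$

So $F(K_k)$ approximates every point of the sphere of radius $r_k$.

For fixed $s\in(0,1]$, the same argument applies to $K_{\lfloor sk\rfloor}\subset K_k$, and $r_{\lfloor sk\rfloor}=(s+o(1))r_k$. Taking $s$ in an arbitrarily fine finite grid fills the ball. ∎

**Proof of Corollary 4(a).** For fixed $t>0$, take $k=\lfloor t\sqrt{n/(4\chi\ln n)}\rfloor$, so that $r_k\to t$. By Theorem 3, for each $\eta>0$,

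$$
\Pr(d^*\le k,\ |f(x)|>t+\eta)\to0,\qquad\Pr(d^*>k,\ |f(x)|<t-\eta)\to0 .
$$

Since $f(x)$ converges in law to $\mathcal N(0,q)$, a finite grid of values of $t$ proves the claim. ∎

**Proof of Corollary 4(b).** For fixed $n$, the values of the network on $\{\pm1\}^n$ converge jointly in law to the Gaussian process as the widths grow [21]. The limiting values are almost surely nonzero, so $(d^*,f(x))$ converges in law as well. Part (a) allows the widths to grow arbitrarily fast with $n$. A diagonal argument therefore transfers (a) to the process.

It remains to prove uniform integrability. The ReLU covariance has the form $\sum_{j\ge0}c_j(\langle x,x'\rangle/n)^j$, with $c_j\ge0$, $\sum_jc_j=q$ and $c_1>0$ [22]. We can thus write $f=\sqrt{c_1/n}\,\langle g,\cdot\rangle+\bar f$, where $\bar f$ is a centered Gaussian process independent of $g$.

For $s=\pm1$, let $x^s$ be obtained by flipping the $k$ coordinates with the largest values of $sg_ix_i$. The expected number of these values above $\frac12\sqrt{\ln n}$ is $n^{7/8-o(1)}$. Outside an event of probability $\exp(-n^{3/4})$, there are at least $n^{3/4}$ of them for both signs. Then, for $k\le n^{3/4}$,

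$$
sf(x^s)\le|f(x)|-k\sqrt{c_1\ln n/n}+|\bar f(x^s)-\bar f(x)| .
$$

Given $g$, the last difference is a centered Gaussian of variance at most $4q$. Hence, for $k\le n^{3/4}$,

$$
\Pr(d^*>k)\le C\exp(-ck^2\ln n/n)+\exp(-n^{3/4}).
$$

Together with $d^*\le n$, this makes $d^*\sqrt{\ln n/n}$ uniformly integrable. The formula follows from $\mathbb E|f(x)|=\sqrt{2q/\pi}$. ∎

**Proof of Corollary 4(c).** Let $\mathrm{gap}_j=\max_if_i(x)-f_j(x)$, so that $\max_j\mathrm{gap}_j=O_P(\sqrt{\ln m})$. For fixed $t>0$, take $k=\lfloor t\sqrt{n\ln m/(4\chi\ln n)}\rfloor$. Theorem 3 applies, and $r_k=(t+o(1))\sqrt{\ln m}$.

Fix $\eta>0$. With high probability, for every $j$, some $k$ or fewer flips produce a displacement within $o(r_k)$ of $r_ke_j$. This makes $j$ the unique largest output whenever $\mathrm{gap}_j\le(t-\eta)\sqrt{\ln m}$.

Conversely, the $\lceil\ln^2m\rceil$ largest outputs at $x$ all equal $(1+o_P(1))\sqrt{2q\ln m}$. Any displacement of norm $O(\sqrt{\ln m})$ changes at least one of them by only $o(1)$. To become largest, output $j$ must therefore increase by at least $\mathrm{gap}_j-o_P(\sqrt{\ln m})$. With high probability, $k$ flips cannot achieve this for any $j$ with $\mathrm{gap}_j\ge(t+\eta)\sqrt{\ln m}$. A finite grid of values of $t$ completes the proof. ∎

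**Proof of Corollary 5.** For fixed $t>0$, take $K=tU/(\sqrt\chi\,w(U))$. Then $\operatorname{rad}(K)\to0$ and $w(K)=w_+(K)=t/\sqrt\chi$. By Corollary 8, both $\sup_KF$ and $\sup_K(-F)$ tend to $t$ in probability. Conclude as in Corollary 4(a). For the three listed norms, $w(U)$ is asymptotic to $\sqrt{2\ln n}$, $\sqrt n$ and $n\sqrt{2/\pi}$, respectively. ∎
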